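\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\el}{\mathsf{e}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{thm*}{Theorem}

\title{Subtour Elimination Constraints Imply Operator Convex and Matrix-Forest Constraints for the TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gutekunst and Williamson \cite{GW} show that the spanning trees of any feasible solution $x$ to the subtour elimination linear program have total weight at least $n$, the value for a Hamiltonian cycle. We strengthen this in three ways. First, the total weight is at least $n(9/8)^{\sum_e x_e(1-x_e)}$, and no larger base works for all $n$. Second, the cycle maximizes every diagonal entry of $f(L)$, where $L$ is the Laplacian of $x$ and $f$ is any operator convex or completely monotone function. This contains both the matrix-tree and the algebraic connectivity constraints for the Traveling Salesman Problem. Third, for all sufficiently large $n$, the cycle minimizes every coefficient of $\det(tI+L)$. The matrix-tree constraint concerns the linear coefficient.
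\end{abstract}

\section{Introduction and the Matrix-Forest Theorem}

Lower bounds for the Traveling Salesman Problem (TSP) usually come from convex relaxations, the standard one being the subtour elimination linear program (the {\bf subtour LP}, stated in (\ref{eq:SLP}) below). All tours on $n$ vertices have the same Laplacian eigenvalues, so every convex symmetric function of these eigenvalues yields a valid convex constraint. It is natural to ask whether such constraints can strengthen the subtour LP.

Two of them have been used in semidefinite programs (SDPs), and for both the answer is no. Cvetkovi\'c, \v{C}angalovi\'c, and Kova\v{c}evi\'c-Vuj\v{c}i\'c \cite{Cvet} constrain the algebraic connectivity, and Goemans and Rendl \cite{GR} derive their constraint from the subtour LP. De Klerk, Pasechnik, and Sotirov \cite{KPS} require that the spanning tree weight
$$\tau(x)=\sum_{T}\prod_{e\in T}x_e$$
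be at least $n$. Gutekunst and Williamson \cite{GW} derive this from the subtour LP as well, using the bound of Ok and Thomassen \cite{OT} for spanning trees of edge-connected multigraphs. These are the closest earlier results we know. Related work bounds individual eigenvalues in terms of edge-connectivity or regularity (see, e.g., Berkolaiko et al.\ \cite{BKKM} and Zhu \cite{Zhu}).

We first show that $\tau(x)\geq n$ holds with exponential slack at fractional points. Throughout, $n\geq4$, $L$ is the Laplacian of the edge weights $x$, and
$$D(x)=\sum_e x_e(1-x_e).$$

\begin{thm}\label{thm:tree}
Every feasible solution $x$ to the subtour LP satisfies
$$\tau(x)\geq n\left(\tfrac98\right)^{D(x)}.$$
The base $9/8$ cannot be replaced by a larger absolute constant.
\end{thm}

Our second result places both known implications in one family. A function $f$ is {\bf operator convex} on an interval if $A\mapsto f(A)$ is convex in the semidefinite order, for symmetric matrices of every size with spectrum in that interval. When applying a function on $(0,4]$ to a Laplacian, we set $f(0)=0$.

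\begin{thm}\label{thm:spec}
Let $f:(0,4]\to\R$ be continuous. Suppose that $f$ is operator convex on $(0,4)$, or that $f(\lambda)=\int_\R e^{s\lambda}\,dm(s)$ for a nonnegative measure $m$. Then for every feasible solution to the subtour LP and every vertex $v$,
\begin{equation}\label{eq:spec}
f(L)_{vv}\leq \frac1n\sum_{i=1}^{n-1}f\left(2-2\cos\frac{2\pi i}{n}\right).
\end{equation}
Tours attain equality. In particular, they maximize $\tr f(L)$ over the subtour LP.
\end{thm}

For $f=-\log$, the trace inequality is the theorem of \cite{GW}. For $f(\lambda)=e^{-s\lambda}$ with $s\to\infty$, it gives the algebraic connectivity bound of \cite{GR}. Other admissible choices are $\lambda\log\lambda$, $-\lambda^p$ for $0<p<1$, and all completely monotone functions on $(0,\infty)$. Among the last is $1/\lambda$, whose trace measures total effective resistance.

Our third result passes from trees to forests. The weight of the rooted spanning forests with $k$ components is
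$$\Phi_k(x)=\sum_{F}\ \prod_{e\in F}x_e\prod_{S\text{ a component of }F}|S|,$$
where $F$ ranges over spanning forests with $k$ components and $|S|$ counts vertices. The {\bf matrix-forest theorem} (see, e.g., \cite{CA}) states that $\det(tI+L)=\sum_{k=1}^n\Phi_k(x)t^k$. Since $\Phi_1=n\tau$, the theorem of \cite{GW} is the case $k=1$ of the following inequality.

\begin{thm}\label{thm:forest}
There is an absolute constant $n_0$ such that, for $n\geq n_0$, every feasible solution $x$ to the subtour LP satisfies
$$\Phi_k(x)\geq\frac nk\binom{n+k-1}{2k-1}\qquad\text{for all }1\leq k\leq n.$$
The right side is the value of $\Phi_k$ at a tour.
\end{thm}

The proof uses compactness and gives no value for $n_0$. Section \ref{sec:bg} fixes notation. Section \ref{sec:spec} proves a rearrangement inequality for the subtour LP and deduces Theorems \ref{thm:tree} and \ref{thm:spec}. Section \ref{sec:forest} uses both to prove Theorem \ref{thm:forest}.

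\section{Preliminaries}\label{sec:bg}

We work in the complete graph with vertex set $V=[n]=\{1,\dots,n\}$ and edge set $E$. A {\bf tour} is a Hamiltonian cycle. For $S\subseteq V$, let $\delta(S)$ and $E(S)$ be the sets of edges with one and with two endpoints in $S$. We write $x(F)=\sum_{e\in F}x_e$, and $\one_A$ for the indicator vector of a set $A$. The subtour LP minimizes a linear cost subject to
\begin{equation}\label{eq:SLP}
x(\delta(v))=2\quad(v\in V),\qquad x(\delta(S))\geq2\quad(\emptyset\neq S\subsetneq V),\qquad 0\leq x_e\leq1\quad(e\in E).
\end{equation}
We call such an $x$ {\bf feasible}. Since $x(E(S))=|S|-\frac12x(\delta(S))$, we have $x(E(S))\leq|S|-1$ unless $S\in\{\emptyset,V\}$, in which case $x(E(S))=|S|$.

Let $X$ be the weighted adjacency matrix of a feasible $x$. Its Laplacian $L=2I-X$ has eigenvalues $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_n\leq4$. With $\el_j$ denoting the $j$th elementary symmetric function,
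\begin{equation}\label{eq:Phi}
n\tau(x)=\lambda_2\cdots\lambda_n,\qquad \Phi_k(x)=\el_{n-k}(\lambda_1,\dots,\lambda_n)=n\tau(x)\,\el_{k-1}(\lambda_2^{-1},\dots,\lambda_n^{-1}).
\end{equation}
As a function of a positive semidefinite matrix, $\el_j$ of the eigenvalues is log-concave (G{\aa}rding \cite{Gar}). Hence $\Phi_k$ is log-concave in $x$.

Our reference tour is that of Supnick \cite{Sup}, with edges $\{1,2\}$, $\{n-1,n\}$, and $\{i,i+2\}$ for $1\leq i\leq n-2$. Every set $[a]$ is an arc of this tour. Let $C$ be its adjacency matrix. The eigenvalues of $L_0=2I-C$ are
$$\nu_i=2-2\cos(2\pi\lfloor i/2\rfloor/n),\qquad 1\leq i\leq n.$$
For $i\geq2$ we have $\nu_i\asymp i^2/n^2$, meaning equality up to constant factors.

We abbreviate $D=D(x)$ and set $D_v=2-\sum_uX_{uv}^2$, so that $\sum_vD_v=2D$. The quantity $D$ controls the distance from $x$ to a tour.

\begin{lm}\label{lm:round}
For every feasible $x$ there is a tour $H$ with $\|x-\one_H\|_1\leq6D$. If $x$ is an extreme point other than a tour, then $D\geq1/6$.
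\end{lm}

\begin{proof}
The graph $F=\{e:x_e>2/3\}$ has maximum degree at most 2. Each non-Hamiltonian cycle $Q$ of $F$ has $\sum_{e\in Q}(1-x_e)\geq1$. Remove one edge from each such cycle and extend the result to a tour $H$. Then
$$x(E\setminus H)\leq\sum_{e\notin F}x_e+\sum_{e\in F}(1-x_e)\leq3D,$$
and $\|x-\one_H\|_1=2x(E\setminus H)$ because $x(E)=n$. If $D<1/6$, this distance is less than 1. By integrality, every constraint of (\ref{eq:SLP}) that is tight at $x$ is then tight at $\one_H$. For an extreme point this forces $x=\one_H$.
\end{proof}

\section{The Matrix-Tree and Operator Convex Constraints}\label{sec:spec}

Theorems \ref{thm:tree} and \ref{thm:spec} both follow from a comparison of closed walks. Let $M=I+X$ and $M_0=I+C$.

\begin{prop}\label{prop:walk}
Let $x$ be feasible, let $v\in V$, and let $j\geq0$ be an integer.
\begin{enumerate}
\item[(a)] $(M^j)_{vv}\leq(M_0^j)_{11}$. If $j\geq2$ is even, then $(M^j)_{vv}\leq(M_0^j)_{11}-D_v$.
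\item[(b)] $((I-X)^j)_{vv}\leq((I-C)^j)_{11}$.
\end{enumerate}
\end{prop}

We prove this by symmetrization. That method is the classical way to turn isoperimetric bounds into heat kernel bounds on manifolds (see B\'erard \cite{Ber}), and Pruss \cite{Pru} proves rearrangement inequalities on the cycle itself. Iterating a one-step comparison along a monotone kernel also appears in Fill and Kahn \cite{FK}. The point here is that the constraints (\ref{eq:SLP}) supply an exact one-step comparison with the cycle.

Call a vector {\bf sorted} if its entries are nonincreasing, and let $u^*$ be the sorted rearrangement of $u\in\R^n$.

\begin{lm}\label{lm:sorted}
The matrices $M_0$ and $M_0^2-I$ map sorted vectors to sorted vectors.
\end{lm}

\begin{proof}
A sorted vector is a constant vector plus a nonnegative combination of $\one_{[1]},\dots,\one_{[n-1]}$. Both matrices preserve the constant vectors. With $[0]=\emptyset$, we have
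\begin{equation}\label{eq:M0}
M_0\one_{[a]}=\begin{cases}\one_{[3]},&a=1,\\ \one_{[a-2]}+\one_{[a]}+\one_{[a+2]},&2\leq a\leq n-2,\\ \one_{[n-3]}+2\cdot\one_{[n]},&a=n-1.\end{cases}
\end{equation}
This proves the claim for $M_0$. Applying (\ref{eq:M0}) twice writes $M_0^2\one_{[a]}$ as a nonnegative combination of the vectors $\one_{[b]}$. The coefficient of $\one_{[a]}$ is at least 1, through the intermediate index $3$, $a$, or $n-3$ in the respective cases. This proves the claim for $M_0^2-I$.
\end{proof}

\begin{lm}\label{lm:rearr}
If $x$ is feasible, then $u^TM^jw\leq(u^*)^TM_0^jw^*$ for all $u,w\in\R^n$ and all $j\geq0$.
\end{lm}

\begin{proof}
The case $j=0$ is the usual rearrangement inequality. For $j=1$, write each of $u,w$ as a constant plus a nonnegative combination of the indicators of its upper level sets. Terms involving a constant vector agree on the two sides, since $M$ and $M_0$ are symmetric with row sums 3. By symmetry it therefore suffices to treat $u=\one_A$ and $w=\one_B$, where $a=|A|$ and $b=|B|$ satisfy $1\leq a\leq b\leq n-1$.

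We have $\one_A^TM\one_B=3a-\Lambda$, where
$$\Lambda=|A\setminus B|+\one_A^TX\one_{V\setminus B}\geq0.$$
By (\ref{eq:M0}), $\one_{[a]}^TM_0\one_{[b]}$ equals $3a-2$ if $b=a$, equals $3a-1$ if $b=a+1$, and equals $3a$ otherwise. So two cases remain.

If $b=a+1$, we need $\Lambda\geq1$. This is clear unless $B=A\cup\{q\}$ for some $q$, and then
$$2\Lambda=x(\delta(A))+x(\delta(B))-x(\delta(q))\geq2.$$
If $b=a$, we need $\Lambda\geq2$. This is clear if $|A\setminus B|\geq2$, and it is a cut constraint if $A=B$. Otherwise $A\setminus B=\{p\}$ and $B\setminus A=\{q\}$. Every edge at $p$ except $\{p,q\}$ is counted in $\one_A^TX\one_{V\setminus B}$, so $\Lambda\geq1+2-x_{\{p,q\}}\geq2$.

Now assume the lemma for $j$, and let $z=M_0^jw^*$, which is sorted by Lemma \ref{lm:sorted}. For a suitable rearrangement $\tilde z$ of $z$,
$$u^TM^{j+1}w=(Mu)^TM^jw\leq((Mu)^*)^Tz=u^TM\tilde z\leq(u^*)^TM_0z,$$
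where the last step is the case $j=1$. This completes the induction.
\end{proof}

\begin{proof}[Proof (of Proposition \ref{prop:walk})]
(a) The first claim is Lemma \ref{lm:rearr} with $u=w=\one_{\{v\}}$. For the second, let $u=(M\one_{\{v\}})^*$ and $w=M_0\one_{[1]}=\one_{[3]}$. Lemma \ref{lm:rearr} gives $(M^j)_{vv}\leq u^TM_0^{j-2}u$, so
$$(M_0^j)_{11}-(M^j)_{vv}\geq(w-u)^TM_0^{j-2}(w+u)=w^Tw-u^Tu+(w-u)^Tz,$$
where $z=(M_0^{j-2}-I)(w+u)$. As $j$ is even, $M_0^{j-2}-I$ is a sum of terms $M_0^{2i}(M_0^2-I)$. Hence $z$ is sorted by Lemma \ref{lm:sorted}. The entries of $u$ lie in $[0,1]$ and sum to 3, so $u^Tz\leq z_1+z_2+z_3=w^Tz$. Finally, $w^Tw-u^Tu=D_v$.

(b) The entries of $M$ are the absolute values of those of $I-X$. If $n$ is even, the tour is bipartite, and so
$$((I-X)^j)_{vv}\leq(M^j)_{vv}\leq(M_0^j)_{11}=((I-C)^j)_{11}.$$

Let $n$ be odd. We claim that the bipartite double cover $\widetilde X=\left(\begin{smallmatrix}0&X\\X&0\end{smallmatrix}\right)$ is feasible on $2n$ vertices. Only the cut constraints need checking. They say that $\one_A^TX\one_B\leq|A|+|B|-1$ whenever $(A,B)$ is neither $(\emptyset,\emptyset)$ nor $(V,V)$. Comparing the contribution of each edge gives
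$$\one_A^TX\one_B\leq x(E(A\cup B))+x(E(A\cap B)).$$
This suffices unless $A\cup B=V$ and $A\cap B=\emptyset$. In that case $\one_A^TX\one_B\leq2\min(|A|,|B|)\leq n-1$, since $n$ is odd. The claim follows.

Apply Lemma \ref{lm:rearr} to $\widetilde X$, with $u=w$ equal to $1$ and $-1$ on the two copies of $v$ and zero elsewhere. The left side is $2((I-X)^j)_{vv}$. The vector $u^*$ equals $1$ and $-1$ at vertices $1$ and $2n$, which are antipodal on the reference $2n$-cycle. That cycle is the double cover of the odd $n$-cycle, with the two copies of each vertex antipodal. So the right side is $2((I-C)^j)_{11}$.
\end{proof}

We now prove Theorem \ref{thm:tree} in a more general form. For $t\geq0$, let
$$h(t)=\sum_{i=2}^n\log\frac{\lambda_i+t}{\nu_i+t}.$$
Then $e^{h(0)}=\tau(x)/n$, and $e^{h(t)}=\det(tI+L)/\det(tI+L_0)$ for $t>0$.

\begin{thm*}[Theorem \ref{thm:tree}, extended]
For every feasible $x$ and every $t\geq0$,
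\begin{equation}\label{eq:h}
h(t)\geq D\log\frac{(3+t)^2}{(2+t)(4+t)}.
\end{equation}
For $n=4$ there is a feasible point with $D=1$ that attains equality for every $t$.
\end{thm*}

\begin{proof}
Let $\Delta_j=\tr M_0^j-\tr M^j$. By Proposition \ref{prop:walk}(a), $\Delta_j\geq0$ for all $j$, and $\Delta_j\geq2D$ for even $j\geq2$. For $0<\lambda\leq4$,
$$\log(\lambda+t)=\log(3+t)-\sum_{j\geq1}\frac{(3-\lambda)^j}{j(3+t)^j}.$$
Since $M=3I-L$, $M_0=3I-L_0$, and $\lambda_1=\nu_1$, we obtain
$$h(t)=\sum_{j\geq1}\frac{\Delta_j}{j(3+t)^j}\geq D\sum_{i\geq1}\frac{1}{i(3+t)^{2i}}=-D\log\left(1-\frac1{(3+t)^2}\right).$$
This is (\ref{eq:h}). For equality, give weight 1 to two disjoint edges of $K_4$ and weight $1/2$ to the other four. Then $D=1$, and $L$ has eigenvalues $0,2,3,3$, while $L_0$ has eigenvalues $0,2,2,4$.
\end{proof}

\begin{rem}
With Lemma \ref{lm:round}, this shows that every feasible $x$ is within $\ell_1$ distance $51\log(\tau(x)/n)$ of a tour. The exponential order in Theorem \ref{thm:tree} is also correct for large $n$. Choose $j\leq n/3$ edge-disjoint three-edge paths in a tour, swap the two inner vertices of each, and average the new tour with the old one. Each modified piece has tree weight $3/2$ and end-to-end resistance $2$, so $D=j$ and $\tau=(n-j)(3/2)^j$.
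\end{rem}

\begin{proof}[Proof (of Theorem \ref{thm:spec})]
The right side of (\ref{eq:spec}) is $f(L_0)_{11}$. Let $\mathcal F$ be the set of functions on $(0,4]$ with $f(L)_{vv}\leq f(L_0)_{11}$. The value assigned to $f(0)$ is irrelevant, since it contributes $f(0)/n$ to both sides. The set $\mathcal F$ is defined by one linear inequality in finitely many values of $f$. It is therefore closed under nonnegative sums and integrals and under pointwise limits.

All affine functions lie in $\mathcal F$, because $L_{vv}=(L_0)_{11}$. By Proposition \ref{prop:walk}, so do $(3-\lambda)^j$ and $(\lambda-1)^j$ for all $j$. Power series with nonnegative coefficients now show that, for $s\geq0$ and $t>0$, the set $\mathcal F$ contains
$$e^{-s\lambda}=e^{-3s}e^{s(3-\lambda)},\qquad e^{s\lambda}=e^se^{s(\lambda-1)},$$
and
\begin{equation}\label{eq:res}
\frac1{t+\lambda}=\sum_{j\geq0}\frac{(3-\lambda)^j}{(3+t)^{j+1}},\qquad \frac1{4+t-\lambda}=\sum_{j\geq0}\frac{(\lambda-1)^j}{(3+t)^{j+1}}.
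\end{equation}
This settles mixtures of exponentials.

Let $f$ be operator convex, and put $y=(\lambda-2)/2$. By the integral representation of operator convex functions \cite[Theorem V.4.6]{Bha}, there are reals $\alpha,\beta$ and a finite nonnegative measure $m$ such that
$$f(2+2y)=\alpha+\beta y+\int_{-1}^1\frac{y^2}{1-sy}\,dm(s)\qquad(|y|<1).$$
For $0<|s|<1$, the function $y^2/(1-sy)=s^{-2}\big((1-sy)^{-1}-1-sy\big)$ is an affine function plus a positive multiple of a function in (\ref{eq:res}). For $s=0$, it is an affine function plus $(3-\lambda)^2/4$. Thus $\lambda\mapsto f(2+2ry)$ lies in $\mathcal F$ for every $0<r<1$. Letting $r\to1$ gives $f\in\mathcal F$.
\end{proof}

\begin{rem}
Ordinary convexity does not suffice for (\ref{eq:spec}). Join two triangles with edge weights $1/2$ by three disjoint unit-weight paths of lengths $1,1,2$. This point is feasible with $n=7$. At the inner vertex $v$ of the longest path, the spectral measure of $L$ has masses $1/7,\,2/5,\,16/35$ at $0,\,1,\,7/2$. Hence $|L-2I|_{vv}=48/35$, whereas $|L_0-2I|_{11}<1.29$.
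\end{rem}

\section{The Matrix-Forest Constraints}\label{sec:forest}

Inequality (\ref{eq:h}) compares the values of two polynomials, and Theorem \ref{thm:forest} compares their coefficients. To pass from one to the other we use two known results.

\begin{thm}[Darroch \cite{Dar} and Platonov; see Pitman \cite{Pit}]\label{thm:local}
Let $Y$ be a sum of independent Bernoulli variables with mean $m$ and variance $\sigma^2>0$. If $m$ is an integer, then it is a most likely value of $Y$. Moreover, with an absolute implied constant, every integer $k$ satisfies
$$\Pr(Y=k)=\frac{e^{-(k-m)^2/(2\sigma^2)}}{\sqrt{2\pi}\,\sigma}+O(\sigma^{-2}).$$
\end{thm}

A {\bf metric graph} $\Gamma$ is a finite multigraph whose edges are compact intervals. Its eigenvalues $\mu_1\leq\mu_2\leq\cdots$ are the min-max values of $\int|g'|^2/\int g^2$ over continuous functions that lie in $H^1$ on each edge. Its Euler characteristic $\chi(\Gamma)$ is the number of vertices minus the number of edges.

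\begin{thm}[Roth \cite{Roth}; see also \cite{KoPS}]\label{thm:roth}
If $\Gamma$ has total length $1$ and no isolated vertices, then
$$\sum_ie^{-s\mu_i}=(4\pi s)^{-1/2}+\tfrac12\chi(\Gamma)+o(1)\qquad\text{as }s\to0^+.$$
\end{thm}

The circle of length 1 has $\chi=0$ and eigenvalues $\omega_i=(2\pi\lfloor i/2\rfloor)^2=\lim_nn^2\nu_i$.

We also need the difference of heat traces, $\Theta(s)=\tr e^{-sL_0}-\tr e^{-sL}$. Proposition \ref{prop:walk}(a) and Frullani's integral give
\begin{equation}\label{eq:Theta}
\Theta(s)=e^{-3s}\sum_{j}\frac{\Delta_js^j}{j!}\geq Ds^2e^{-3s},\qquad h(t)=\int_0^\infty e^{-ts}\,\Theta(s)\,\frac{ds}s.
\end{equation}

The hardest case of Theorem \ref{thm:forest} is that of bounded $k$. For it we show that if $\tau(x)=O(n)$, then each low eigenvalue is asymptotically at least that of the cycle.

\begin{prop}\label{prop:limit}
Consider a sequence of feasible points with $n\to\infty$ and $\tau(x)=O(n)$. Along a subsequence, $n^2\lambda_i$ converges to some $\ell_i\in[\omega_i,\infty)$ for every fixed $i$, and
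$$\liminf\left(\log\frac{\tau(x)}n-\frac D{12}\right)\geq\sum_{i\geq2}\log\frac{\ell_i}{\omega_i}.$$
\end{prop}

\begin{proof}
We pass to subsequences freely, and assume that $n^2\lambda_i\to\ell_i\in[0,\infty]$ for every $i$.

\medskip\noindent\emph{Step 1: the limiting heat trace.}
Since $\Theta\geq0$, there is an absolute constant $c$ with
$$ie^{-s\lambda_i}\leq\tr e^{-sL_0}\leq1+cn/\sqrt s.$$
Taking $s=(4cn/i)^2$ gives $e^{-s\lambda_i}\leq3/4$ for $i\geq2$, so $n^2\lambda_i$ is at least a constant times $i^2$. By dominated convergence, for every $s>0$,
$$\Theta(n^2s)\to\Theta_\infty(s):=\sum_i\left(e^{-s\omega_i}-e^{-s\ell_i}\right)\geq0.$$
Split the integral for $h(0)$ in (\ref{eq:Theta}) at $s=1$. The first part is at least $D\int_0^1se^{-3s}ds\geq D/12$. Rescaling the second part and applying Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\int_0^\infty\Theta_\infty(s)\frac{ds}s\leq\liminf\left(\log\frac{\tau(x)}n-\frac D{12}\right)<\infty.
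\end{equation}
It remains to show that $\ell_i\geq\omega_i$ for all $i$. The left side of (\ref{eq:fatou}) then equals $\sum_{i\geq2}\log(\ell_i/\omega_i)$ by Tonelli's theorem, and in particular each $\ell_i$ is finite.

\medskip\noindent\emph{Step 2: a limiting space.}
Theorem \ref{thm:tree} gives $D=O(1)$, so there is a tour $H$ with $\|x-\one_H\|_1=O(1)$. Delete from $H$ one arbitrary edge and all edges with $x_e<1/2$. This leaves a bounded number of paths, and we may assume that number is constant. Call an edge of $E$ \emph{stray} if it lies on none of these paths. The stray edges have total weight $O(1)$.

We may assume that the fraction of vertices on each path converges. Call a path \emph{long} if its limit is positive. For each long path take a closed interval whose length is that limit, and let $\Omega$ be the disjoint union of these intervals. It has total length 1. Space the vertices of each long path evenly from one end of its interval to the other, and extend functions on $V$ to $\Omega$ by linear interpolation. For $p\in\Omega$, let $p_n$ be a nearest vertex.

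Define the energy of $f:V\to\R$ as $\En(f)=n\,f^TLf$, and let $R(u,v)$ be the effective resistance with conductances $x$. Then
\begin{equation}\label{eq:energy}
\int_\Omega|f'|^2\leq(2+o(1))\En(f),\qquad (f(u)-f(v))^2\leq\En(f)\,\frac{R(u,v)}n.
\end{equation}
In particular, functions of bounded energy are equicontinuous on $\Omega$.

The function $R$ is a metric, and it is at most 2 across each path edge. Theorem \ref{thm:spec} for $1/\lambda$ shows that the pseudoinverse $L^+$ has diagonal entries $O(n)$, so $R=O(n)$. By the Arzel\`a--Ascoli theorem, we may assume that $R(p_n,q_n)/n$ converges uniformly to a pseudometric $\rho(p,q)$ on $\Omega$.

\medskip\noindent\emph{Step 3: only finitely many points are identified.}
Let $\Gamma$ be any metric graph obtained from $\Omega$ by identifying finitely many pairs with $\rho(p,q)=0$. We claim that its eigenvalues satisfy
\begin{equation}\label{eq:lsc}
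\ell_i\geq\mu_i\qquad\text{for all }i.
\end{equation}
Suppose $\ell_i<\infty$. Take orthogonal eigenvectors for $\lambda_1,\dots,\lambda_i$, normalized by $\frac1n\sum_vf(v)^2=1$. They have energy at most $n^2\lambda_i$, and so they are uniformly bounded by (\ref{eq:energy}). Along a subsequence they converge uniformly on $\Omega$ and weakly in $H^1(\Omega)$. The limits are orthonormal in $L^2(\Omega)$, because only $o(n)$ vertices lie outside the long paths. By (\ref{eq:energy}), they are well defined on $\Gamma$.

View the weights on the long paths as a step function $\xi:\Omega\to[1/2,1]$. Then $\int(1-\xi)=O(1/n)$. If $f$ is a fixed linear combination of the eigenvectors and $g$ is its limit, it follows that $\sqrt\xi f'\to g'$ weakly in $L^2$. Therefore
$$\int|g'|^2\leq\liminf\int\xi|f'|^2\leq\liminf\En(f)\leq\ell_i\int g^2.$$
The min-max principle proves (\ref{eq:lsc}).

By (\ref{eq:lsc}) and Theorem \ref{thm:roth}, $\Theta_\infty(s)\geq-\chi(\Gamma)/2+o(1)$ as $s\to0^+$. The integral in (\ref{eq:fatou}) is finite, so $\chi(\Gamma)\geq0$. Identifying two distinct points lowers $\chi$ by one. Hence after finitely many identifications, no two distinct points have $\rho=0$. From now on $\Gamma$ denotes this final metric graph.

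\medskip\noindent\emph{Step 4: $\Gamma$ is a circle.}
Suppose that $\Gamma$ is disconnected or has a vertex of degree one. In the first case, let $J=\emptyset$ and let $Z_1$ be a component. In the second, choose an open interval $J$ strictly inside the pendant edge such that the stray edges meeting vertices in $J$ have total weight at most $1/4$. Such a $J$ exists along a subsequence, by the pigeonhole principle applied to sufficiently many disjoint intervals. Let $Z_1$ be the component of $\Gamma\setminus J$ containing the degree-one vertex. In both cases set $Z_0=\Gamma\setminus(J\cup Z_1)$. Viewed in $\Omega$, the sets $Z_0$ and $Z_1$ are nonempty and compact, and $\rho>0$ on $Z_1\times Z_0$.

For $p\in Z_1$ and $q\in Z_0$, the electrical potential $g$ with $g(p_n)=1$ and $g(q_n)=0$ has energy $n/R(p_n,q_n)=O(1)$. Let $g_{pq}=\min(1,\max(0,3g-1))$. By equicontinuity, for large $n$ this function equals 1 on a fixed neighborhood of $p$ and 0 on a fixed neighborhood of $q$. Using compactness, take first a minimum over finitely many $q$ and then a maximum over finitely many $p$. This gives $f:V\to[0,1]$ with $f=0$ on $Z_0$ and $f=1$ on $Z_1$. The energy of a maximum or minimum is at most the sum of the energies, so $\En(f)=O(1)$.

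Reset $f$ to 0 at the vertices in $J$. The cut constraints give
$$2\leq\int_0^1x(\delta(\{v:f(v)>s\}))\,ds=\sum_{e=\{u,v\}}x_e|f(u)-f(v)|.$$
At most one edge of the long paths contributes to this sum, and it contributes at most 1. Stray edges meeting $J$ contribute at most $1/4$. The remaining edges were unaffected by the reset and have total weight $o(n)$. By the Cauchy--Schwarz inequality, they contribute at most $\sqrt{o(n)\cdot O(1/n)}=o(1)$. This is a contradiction.

Thus $\Gamma$ is connected, has minimum degree at least 2, and has $\chi(\Gamma)\geq0$. It is therefore a circle of length 1, and (\ref{eq:lsc}) gives $\ell_i\geq\omega_i$.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:forest})]
Write $\Phi_k^0$ for the value at a tour. The formula $\Phi_k^0=\frac nk\binom{n+k-1}{2k-1}$ is the expansion of $\det(tI+L_0)=2T_n(1+t/2)-2$, where $T_n$ is the Chebyshev polynomial.

Suppose there is a sequence of counterexamples $\Phi_k(x)<\Phi_k^0$ with $n\to\infty$. As in \cite{GW}, log-concavity lets us take each $x$ to be an extreme point. Then $D\geq1/6$ by Lemma \ref{lm:round}. Also $2\leq k\leq n-2$, by Theorem \ref{thm:tree} and because $\Phi_{n-1}=2n$ and $\Phi_n=1$. After passing to a subsequence, one of three cases holds.

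\medskip\noindent\emph{Case 1: $j:=n-k$ is $o(n)$.}
Take $H$ from Lemma \ref{lm:round}, with Laplacian $L_H$. Let $W=L-L_H$ and $A_s=L_H+sW$ for $0\leq s\leq1$, and let $\el_i$ refer to the eigenvalues of $A_s$. These lie in $[0,4]$ and sum to $2n$, so
$$(2n-4i)\,\el_i\leq(i+1)\,\el_{i+1}\leq2n\,\el_i.$$
Put $\gamma=j(j-1)/(4n^2)$. Uniformly in $s$, we get $\el_{j-2}/\el_j=(1+o(1))\gamma$. For large $n$ we also get $\el_{j-1-i}/\el_j\leq2\gamma(j/n)^{i-1}$ for $1\leq i\leq j-1$. The absolute values of the entries of $W$ sum to at most $12D$, so $|\tr(A_s^iW)|\leq12D\cdot4^i$. Since $\tr W=0$,
$$\frac d{ds}\log\el_j=\sum_{i=1}^{j-1}(-1)^i\frac{\el_{j-1-i}}{\el_j}\tr(A_s^iW)=-\gamma\tr(A_sW)+o(\gamma D).$$
Finally, $\int_0^1\tr(A_sW)\,ds=\frac12(\tr L^2-\tr L_H^2)=-D$. Thus $\log(\Phi_k(x)/\Phi_k^0)=(1+o(1))\gamma D>0$, a contradiction.

\medskip
In the other two cases, $(n-k)/n$ is bounded away from zero, and we begin with estimates common to both. Choose $t>0$ with $\sum_{i=1}^nt/(t+\lambda_i)=k$. Jensen's inequality gives $k\geq nt/(t+2)$, so $t=O(1)$. Let $Y$ and $Y_0$ be sums of independent Bernoulli variables with success probabilities $t/(t+\lambda_i)$ and $t/(t+\nu_i)$, respectively. Denote their means by $k,m_0$ and their variances by $\sigma^2,\sigma_0^2$. Since $\Pr(Y=k)=\Phi_k(x)t^k/\det(tI+L)$,
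\begin{equation}\label{eq:ratio}
1>\frac{\Phi_k(x)}{\Phi_k^0}=e^{h(t)}\,\frac{\Pr(Y=k)}{\Pr(Y_0=k)}.
\end{equation}

We have $k-m_0=t\,h'(t)$ and $\sigma^2-\sigma_0^2=t\,(t\,h'(t))'$. By (\ref{eq:Theta}),
$$m_0-k=\int_0^\infty ts\,e^{-ts}\Theta(s)\frac{ds}s,\qquad \sigma^2-\sigma_0^2=\int_0^\infty\big((ts)^2-ts\big)e^{-ts}\Theta(s)\frac{ds}s.$$
For $s\geq1/t$ we have $\Theta(s)\leq\sum_ie^{-\nu_i/t}\leq m_0$. Splitting both integrals at $s=b/t$, for any $b\geq1$, gives
\begin{equation}\label{eq:moments}
0\leq m_0-k\leq b\,h(t)+e^{-b}m_0,\qquad |\sigma^2-\sigma_0^2|\leq b^2h(t)+(b+1)e^{-b}m_0.
\end{equation}
With $w=n\sqrt t$, the estimate $\nu_i\asymp i^2/n^2$ yields
$$m_0-1\asymp\sum_{i=2}^n\frac{w^2}{w^2+i^2},\qquad \sigma_0^2\asymp\sum_{i=2}^n\frac{w^2i^2}{(w^2+i^2)^2}.$$
Here $w=O(n)$, and $w$ is bounded away from zero because $m_0\geq k\geq2$. Hence $m_0\asymp\sigma_0^2\asymp w$.

Theorem \ref{thm:local} now gives $\Pr(Y_0=k)=O(k^{-1/2})$. Since $k$ is a most likely value of $Y$ and $\sigma^2\leq k$, Chebyshev's inequality shows that $\Pr(Y=k)$ is at least a constant times $k^{-1/2}$. So (\ref{eq:ratio}) forces $h(t)=O(1)$.

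\medskip\noindent\emph{Case 2: $(n-k)/n$ is bounded away from zero and $k\to\infty$.}
Then $\sigma_0^2\asymp m_0\to\infty$. Taking $b=m_0^{1/4}$ in (\ref{eq:moments}) gives $\sigma/\sigma_0\to1$. By Theorem \ref{thm:local}, $\Pr(Y=k)\geq(1-o(1))\Pr(Y_0=k)$. On the other hand, $h(t)$ is bounded away from zero by (\ref{eq:h}), since $D\geq1/6$ and $t=O(1)$. This contradicts (\ref{eq:ratio}).

\medskip\noindent\emph{Case 3: $k$ is constant.}
Taking $b=1$ in (\ref{eq:moments}) gives $m_0=O(1)$, so $t=O(n^{-2})$. Then
$$h(0)\leq h(t)+t\sum_{i\geq2}\nu_i^{-1}=O(1).$$
Thus $\tau(x)=O(n)$, and Proposition \ref{prop:limit} applies. By (\ref{eq:Phi}) and $D\geq1/6$, for every fixed $N\geq k$,
\begin{align*}
\liminf\frac{\Phi_k(x)}{n^{2k}}&\geq e^{1/72}\,\frac{\ell_2\cdots\ell_N}{\omega_2\cdots\omega_N}\,\el_{k-1}(\ell_2^{-1},\dots,\ell_N^{-1})\\
&=e^{1/72}\,\frac{\el_{N-k}(\ell_2,\dots,\ell_N)}{\omega_2\cdots\omega_N}\\
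&\geq e^{1/72}\,\el_{k-1}(\omega_2^{-1},\dots,\omega_N^{-1}).
\end{align*}
By (\ref{eq:Phi}) and dominated convergence, $\Phi_k^0/n^{2k}$ tends to the finite positive number $\el_{k-1}(\omega_2^{-1},\omega_3^{-1},\dots)$. Letting $N\to\infty$ gives $\liminf\Phi_k(x)/\Phi_k^0\geq e^{1/72}>1$, the final contradiction.
\end{proof}

\begin{rem}
Like the theorem of \cite{GW}, Theorem \ref{thm:forest} extends to every $x\geq0$ whose cuts all have weight at least $2$. Let $x$ minimize $\Phi_k$ over this larger set. A minimizer exists because entries may be capped at $2$. The gradient
$$\nabla\Phi_k(x)=\sum_{F}\Big(\prod_{e\in F}x_e\prod_{S}|S|\Big)\sum_{S}\frac{\one_{\delta(S)}}{|S|},$$
where $F$ ranges over spanning forests with $k+1$ components $S$, is a nonnegative combination of cuts. It therefore satisfies the triangle inequality. For such costs, dropping the degree constraints and upper bounds does not change the optimum of the subtour LP (Goemans and Bertsimas \cite{GB}). So some $y$ satisfying (\ref{eq:SLP}) has $\nabla\Phi_k(x)^T(y-x)\leq0$, and log-concavity gives $\Phi_k(x)\geq\Phi_k(y)\geq\Phi_k^0$.
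\end{rem}

\section{Conclusion}

The matrix-tree and algebraic connectivity constraints belong to a large family of spectral constraints implied by the subtour LP. One may add all the inequalities of Theorem \ref{thm:spec}, and for large $n$ all those of Theorem \ref{thm:forest}, to the SDP of Cvetkovi\'c et al.\ \cite{Cvet}. The resulting lower bound still never exceeds that of the subtour LP. By Theorem \ref{thm:tree}, the matrix-tree constraint is close to tight only at feasible points near a tour.

We have not determined whether Theorem \ref{thm:forest} holds for every $n$. We also do not know whether $\tr f(L)\leq\tr f(L_0)$ for every convex $f$, that is, whether the spectrum of the cycle majorizes the spectrum of every feasible point. A positive answer would remove $n_0$ and show that no convex constraint on the eigenvalues alone can strengthen the subtour LP.

\end{document}
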